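# Robust Adaptive MPC With an Unknown Internal Model of the Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much extra constraint tightening is needed when the bandwidth and frequencies of a matched or unmatched uncertainty are unknown. We consider a known, stabilizable, discrete-time linear system whose state is measured exactly. In each of $q$ independent channels, the uncertainty is a bounded signal passed through an unknown stable, minimum-phase filter. The filter starts from rest, has order at most $k$, and has time constants of at most $H\ge2$ samples. We construct a compensator that is told only $k$ and $H$. At all times, including the adaptation transient, its state and input tube is within a factor $qC^k\ln H$ of the smallest tube attainable by any causal controller that knows the filters. Here $C$ is an absolute constant. For one channel, $k\ge2$ and large $H$, we prove a lower bound of the same form, so the worst-case price is $2^{\Theta(k)}\ln H$. If both controllers must cope with filters that are already running at the initial time, the factor falls to $O(qk\ln(kH))$. For unknown amplitude and rate bounds it is at most $32q$. The compensators can be combined with any recursively feasible nominal model predictive controller (MPC).

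## I. Introduction

A constrained controller must reserve part of its state and input range for uncertainty. In **robust or tube MPC** [3], the reserve is computed from a known set that contains the disturbance. **Uncertainty compensation** reduces it by estimating the uncertainty and canceling the matched part [4], [5]. In the UC-MPC scheme of Tao, Zhao, Kolmanovsky and Hovakimyan [1], an $\mathcal L_1$ adaptive controller performs the cancellation, and its error bounds tighten a nominal MPC problem. The unmatched part is treated through a known amplitude bound. In the flight example of [1] this part is a sinusoid, and it remains visible in the output. The sequel [2] attenuates it with an optimized feedback gain, again using only an amplitude bound.

Much smaller tubes are possible with an **internal model**, that is, a description of how the uncertainty evolves in time [6], [7]. Such a model is seldom known. Adaptive regulators reject sinusoids of unknown frequency asymptotically [8], [9], and adaptive $\ell_1$ control attains near-optimal asymptotic performance with unknown uncertainty bounds [10]. Hard constraints, however, must also hold while the model is being learned. Unfalsified and multiple-model control provide switching rules and gain bounds [11], [12]. The exact minimax peak is known for a scalar plant with an unknown parameter [13]. In estimation, adaptation to an unknown filter is studied in [14]. We know of no earlier plant-independent comparison between the transient peak under an unknown internal model and the optimal peak under a known one.

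**Contribution:** We give such a comparison for known, stabilizable, discrete-time linear plants with exact state measurements. The benchmark is the best causal controller, possibly nonlinear and time-varying, that knows the model.

- For stable, minimum-phase models that start from rest, with order at most $k$ and time constants at most $H$, one compensator loses at most a factor $C^k\ln H$ per channel (Theorem 1).
- For one channel, $k\ge2$ and large $H$, this is optimal in the worst case over plants, up to a constant factor and the base of the exponential (Theorem 3). The lower bound holds even when a single frequency is the only unknown.
- For models that may already be running at the initial time, the loss is $O(k\ln(kH))$ per channel. For unknown amplitude and rate bounds it is at most $32$ per channel (Theorem 2).
- For one channel, the first compensator also attains the optimal robustness margin against unmodeled dynamics up to the factor $C^k\ln H$, for all such frequency weights at once (Corollary 2).

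The upper bound rests on the fact that two models which explain the same past admit a common future after being inflated by $C^k$. This is a problem of corona type [16], which we solve with the binomial identity behind maximally flat filters [17]. The sharing rule adapts the harmonic-sum argument for uniform task systems [15]. The lower bound places a prediction problem at each node of a tree, following the idea of lower bounds for online load balancing [18].

*Notations:* Signals are indexed by $t\ge0$ unless stated otherwise, and $w_{[0,t]}=(w_0,\dots,w_t)$. The variable $z$ is the unit delay. For a filter $G=\sum_{t\ge0}G_tz^t$, we write $\|G\|_1=\sum_t|G_t|$, so that $\|Gw\|_\infty\le\|G\|_1\|w\|_\infty$. The indicator of a set $I$ is $1_I$, and $\ominus$ is the Pontryagin difference.

## II. Problem Statement

Consider the constrained system

$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U,\tag{1}$$

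where $w_t\in\mathbb R^q$ is the value taken by the uncertainty at time $t$. No relation between $E$ and $B$ is required.

**Assumption 1.** The matrices $A,B,E$ are known, $(A,B)$ is stabilizable, $E$ has full column rank, and the state is measured exactly.

Thus $w_t$ can be computed at time $t+1$. Let $(x_{\mathrm n},u_{\mathrm n})$ be a trajectory of (1) with $w=0$ and the same initial state. The deviations $\tilde x=x-x_{\mathrm n}$ and $u_{\mathrm a}=u-u_{\mathrm n}$ satisfy

$$\tilde x_{t+1}=A\tilde x_t+Bu_{\mathrm a,t}+Ew_t,\qquad \tilde x_0=0.\tag{2}$$

A *compensator* $\pi$ is any sequence of maps $u_{\mathrm a,t}=\pi_t(w_{[0,t-1]})$. Fix a tube $\mathcal Z=\tilde{\mathcal X}\times\tilde{\mathcal U}$ that is the unit ball of a norm, for example a box. The *peak* is

$$J(\pi,w)=\sup_{t\ge0}\|(\tilde x_t,u_{\mathrm a,t})\|_{\mathcal Z}.$$

A *class* is a nonempty, uniformly bounded set $\mathcal W\ne\{0\}$ of signals that is convex, symmetric and closed under pointwise limits. A finite record is *consistent* with $\mathcal W$ if it extends to a member of $\mathcal W$. The best tube for a known class has size

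$$\gamma(\mathcal W)=\inf_\pi\sup_{w\in\mathcal W}J(\pi,w).\tag{3}$$

This number is finite by stabilizability. It is monotone in $\mathcal W$, and $\gamma(s\mathcal W)=s\gamma(\mathcal W)$ for $s>0$. By (2), it is at least a positive plant-dependent multiple of $\sup_{w\in\mathcal W}\|w\|_\infty$.

For an integer $k\ge1$ and a number $H\ge2$, let $\mathcal M_{k,H}$ be the set of *models*

$$F(z)=g\prod_{i=1}^k\frac{1-\alpha_iz}{1-\beta_iz},\qquad g>0,\quad|\alpha_i|,|\beta_i|\le1-\frac1H,\tag{4}$$

where each of the lists $(\alpha_i)$ and $(\beta_i)$ is closed under conjugation. These include low-pass filters, resonances, and resonances above a broadband floor. For one channel, we use three kinds of classes:

- $\mathcal W_0(F)=\{Fc:\|c\|_\infty\le1\}$, where the filter starts from rest at $t=0$.
- $\mathcal W_\infty(F)$ consists of the restrictions to $t\ge0$ of the signals $Fc$, where $c$ is defined on all of $\mathbb Z$ and $\|c\|_\infty\le1$.
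- $\mathcal W(b,l)=\{w:|w_t|\le b,\ |w_{t+1}-w_t|\le l\ \text{for all }t\ge0\}$, where $b>0$ and $l\ge0$.

For $q$ channels, the same symbols denote products of such classes, with separate parameters in each channel. A class is *running* if deleting the first sample of a member gives another member. The last two kinds are running.

The goal is one compensator with $J(\pi,w)\le\kappa\,\gamma(\mathcal W)$ for every class $\mathcal W$ of a given kind and every $w\in\mathcal W$, with $\kappa$ as small as possible.

*Remark 1.* Suppose that $w_t=f(t,x_t)$, where $|f|\le b$ and $f$ has Lipschitz constants $l$ in time and $L$ in the state, as in [1]. Along trajectories with $\|x_{t+1}-x_t\|\le V$, the signal lies in $\mathcal W(b,l+LV)$. Our benchmark knows this signal class. It does not exploit the function $f$ itself.

*Remark 2.* The minimum-phase condition cannot be dropped. Take $\tilde x_{t+1}=u_{\mathrm a,t}+w_t$, the norm $\max(|\tilde x|,\epsilon|u_{\mathrm a}|)$, and $F_\pm=\epsilon\pm z$. Knowing the sign gives peak at most $\epsilon$. Without it, $w_0=\epsilon$ can be followed by $w_1=\pm1$, which forces peak at least $1$.

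## III. Overview of the Framework

We retain the two layers of [1] and apply $u=u_{\mathrm n}+u_{\mathrm a}$. A nominal MPC generates $u_{\mathrm n}$ under the tightened constraints

$$\mathcal X_{\mathrm n}=\mathcal X\ominus\tilde{\mathcal X},\qquad\mathcal U_{\mathrm n}=\mathcal U\ominus\tilde{\mathcal U}.\tag{5}$$

The input $u_{\mathrm a}$ comes from a bank of compensators, each designed for one model. The measured uncertainty is divided equally among the models that still explain it with the smallest tube. When the data refute a model, its share passes to the others.

The difficulty lies in this handover. A compensator designed for a slowly building oscillation may respond violently to one that starts or stops abruptly. We therefore continue to feed the refuted model a fictitious signal, and give its successor the difference between the true and fictitious signals. The fictitious signal must be acceptable to both models.

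## IV. Adaptive Compensator With Uniform Performance Bounds

Assumption 1 is in force throughout. All proofs are in the appendix.

A *piece* of cost $\rho$ is a signal that vanishes before a starting time and, read from that time on, belongs to a class on which a specified compensator has peak at most $\rho$. A splitting of $w$ into a finite sum of pieces is *causal* if $w_{[0,t]}$ determines which pieces have started by time $t$, their compensators, and their values up to time $t$.

**Lemma 1.** *A causal splitting rule defines a compensator whose peak is at most the total cost of the pieces.*

The next lemma supplies the fictitious signals. Its constant depends neither on $H$ nor on the gains of the two models.

**Lemma 2.** *Let $q=1$, $F_1,F_2\in\mathcal M_{k,H}$, and $\Lambda_k=17k^2\,256^k$. Every record that is consistent with both $\mathcal W_0(F_1)$ and $\mathcal W_0(F_2)$ extends to a signal in $\Lambda_k\mathcal W_0(F_1)\cap\Lambda_k\mathcal W_0(F_2)$.*

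We now define the **sharing rule**. Let $\mathcal W_1,\dots,\mathcal W_M$ be classes, scaled so that each has a compensator with peak at most $1$. A *candidate* $j$ consists of an index $\nu\le M$ and an integer *level* $\ell(j)$. Its class is $\mathcal C_j=2^{\ell(j)}\mathcal W_\nu$.

Let $t_0$ be the first time at which $w_t\neq0$. For $t\ge t_0$, let $S_t$ be the set of candidates of lowest level among those consistent with $w_{[0,t]}$. A member $j$ leaves this set at the first time $\tau_j\le\infty$ at which it is inconsistent. New members enter only when all the old ones have left.

When $i$ leaves at time $t$, it passes the share

$$m_{ij}=\frac1{|S_{t-1}|\,|S_t|}\tag{6}$$

to each $j\in S_t$. Initially, a dummy candidate $0$ with $\tau_0=t_0$ passes $m_{0j}=1/|S_{t_0}|$ to each $j\in S_{t_0}$. By induction, each member of $S_t$ has received a total share of $1/|S_t|$ by time $t$.

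The **handover rule** attaches a signal to each transfer. For running classes, the signal is

$$m_{ij}\,w\,1_{[\tau_i,\tau_j)}.\tag{7}$$

For classes that start from rest, let $w^{ij}$ be the extension of $w_{[0,\tau_i-1]}$ that Lemma 2 gives for $\mathcal C_i$ and $\mathcal C_j$, and put $w^{0j}=0$. The signal is then

$$m_{ij}(\hat w^j-w^{ij}),\qquad
\hat w^j=\begin{cases}\dfrac1{|S_{\tau_j}|}\displaystyle\sum_{h\in S_{\tau_j}}w^{jh},&\tau_j<\infty,\\[2mm] w,&\tau_j=\infty.\end{cases}\tag{8}$$

**Lemma 3.** *Suppose that either all the classes $\mathcal W_\nu$ are running and $\Lambda=1$, or $q=1$, all have the form $\mathcal W_0(F)$ with $F\in\mathcal M_{k,H}$, and $\Lambda=\Lambda_k$. The rules above define a compensator such that*

$$J(\pi,w)\le8\Lambda(1+\ln M)\,s\qquad\text{for all }\nu,\ s>0,\ w\in s\mathcal W_\nu.$$

Covering $\mathcal M_{k,H}$ by a finite bank gives the main upper bound.

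**Theorem 1.** *For every $k\ge1$ and $H\ge2$, there is a compensator such that, for every choice of channel models in $\mathcal M_{k,H}$ and every $w\in\mathcal W_0(F)$,*

$$J(\pi,w)\le q\,\kappa_{k,H}\,\gamma(\mathcal W_0(F)),\qquad\kappa_{k,H}=120\,k\,\Lambda_k\ln(13kH).\tag{9}$$

*In particular, $\kappa_{k,H}\le C^k\ln H$ for an absolute constant $C$.*

For running classes, the benchmark must itself withstand an abrupt start. The exponential factor then disappears.

**Theorem 2.** *Each of the following bounds is attained by a single compensator.*

*(i) Given running classes $\mathcal W_1,\dots,\mathcal W_M$: $J(\pi,w)\le9(1+\ln M)\,\gamma(s\mathcal W_\nu)$ for all $\nu$, $s>0$ and $w\in s\mathcal W_\nu$.*

*(ii) Given $k$ and $H$: $J(\pi,w)\le120\,qk\ln(13kH)\,\gamma(\mathcal W_\infty(F))$ for all channel models in $\mathcal M_{k,H}$ and all $w\in\mathcal W_\infty(F)$.*

*(iii) Given no parameters: $J(\pi,w)\le32q\,\gamma(\mathcal W(b,l))$ for all channel bounds $(b,l)$ and all $w\in\mathcal W(b,l)$.*

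*Remark 3.* The proofs remain valid if the infimum in (3) is restricted to stabilizing linear time-invariant compensators. For Theorem 1 and a box tube, the bank then consists of standard weighted $\ell_1$ designs [7].

## V. UC-MPC With an Unknown Internal Model

The design in [1] computes a tube from given uncertainty bounds. Here the designer chooses the tube, and the compensator serves every model for which that tube is attainable with a sufficient margin.

**Algorithm 1** (for Theorem 1).

1. Choose $k$, $H$ and $\mathcal Z$, and form the sets (5).
2. For each channel, design a compensator for each model of the finite bank in Appendix D.
3. At time $t$, recover $w_{t-1}$ and update the shares (6) and the signals (8).
4. Add the inputs of the corresponding compensators to obtain $u_{\mathrm a,t}$.
5. Solve a nominal MPC problem from $x_{\mathrm n,t}$ under the constraints (5), and apply $u_t=u_{\mathrm n,t}+u_{\mathrm a,t}$.

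**Assumption 2.** The nominal MPC problem is feasible at all times.

The nominal loop contains no uncertainty, so the usual terminal conditions reduce Assumption 2 to initial feasibility [20].

**Corollary 1.** *Let Assumption 2 hold. Use a compensator from Theorem 1 or 2, and let $\kappa$ be the factor multiplying $\gamma$ in its bound. Suppose that some class $\mathcal W$ covered by that bound has $\gamma(\mathcal W)\le1/\kappa$, and that $w_{[0,t]}$ is consistent with $\mathcal W$ whenever the constraints have held up to time $t$. Then $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for all $t$.*

The uncertainty may also be driven by the deviations themselves. Write $J_t=\max_{s\le t}\|(\tilde x_s,u_{\mathrm a,s})\|_{\mathcal Z}$.

**Corollary 2.** *Let $q=1$, $F\in\mathcal M_{k,H}$, $\gamma=\gamma(\mathcal W_0(F))$, $a>0$ and $\eta\ge0$. Consider all uncertainties $w=Fc$, starting from rest, with $|c_t|\le a+\eta J_t$.*

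*(i) If $\eta\kappa_{k,H}\gamma<1$, the compensator of Theorem 1 has peak at most $\kappa_{k,H}\gamma a/(1-\eta\kappa_{k,H}\gamma)$.*

*(ii) If $\eta\gamma>1$, then for every compensator one such uncertainty makes the peak infinite.*

## VI. Case Studies

### A. An unmatched oscillation of unknown frequency

Consider $\tilde x^{(1)}_{t+1}=\tilde x^{(2)}_t+w_t$ and $\tilde x^{(2)}_{t+1}=u_{\mathrm a,t}$, with the norm $\max(H|\tilde x^{(1)}|,|\tilde x^{(2)}|,|u_{\mathrm a}|)$. Put $\rho=1-1/H$ and

$$f_\omega(z)=\frac1{(1-\rho e^{-\mathrm i\omega}z)(1-\rho e^{\mathrm i\omega}z)}.\tag{10}$$

Let $F=f_\omega/H$, with $\omega\in[\pi/3,2\pi/3]$ unknown. Then $1/2\le\|F\|_1\le2$. A design based on the amplitude alone therefore cannot guarantee a bound on $|\tilde x^{(1)}|$ below $1/2$.

If $\omega$ is known, canceling the two-step prediction of $w$ gives $\tilde x^{(1)}_{t+2}=(c_{t+1}+2\rho c_t\cos\omega)/H$. Hence $\gamma(\mathcal W_0(F))\le2$. Without knowing $\omega$, Theorem 1 gives $|\tilde x^{(1)}_t|=O(\ln H/H)$ and $|u_{\mathrm a,t}|=O(\ln H)$ for all $t$ and all $w\in\mathcal W_0(F)$.

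### B. A worst-case plant

**Theorem 3.** *There are absolute constants $c_0,H_0>0$ with the following property. For every $k\ge2$ and $H\ge H_0$, there are a stable plant with one unmatched channel and a box $\mathcal Z$ such that every compensator satisfies*

$$J(\pi,w)\ge c_0\,e^{k/50}\ln H\cdot\gamma(\mathcal W_0(F))\tag{11}$$

*for some model $F=f_\omega^{\lfloor k/2\rfloor}\in\mathcal M_{k,H}$ and some $w\in\mathcal W_0(F)$.*

In the proof, the uncertainty reveals its frequency in about $\ln H$ stages. Each stage causes a prediction error that is exponentially larger in $k$ than the error with a known frequency. The controller must absorb this error with one of two actuators. A controller that knows the frequency can keep the resulting loads on different constraints, whereas any other can be forced to accumulate them on one.

## VII. Conclusion

For stable, minimum-phase uncertainty models that start from rest, the worst-case price of not knowing the model in one channel is $2^{\Theta(k)}\ln H$, for $k\ge2$ and large $H$. The upper bound holds from the first sample, does not depend on the plant, and transfers directly to constraint tightening in MPC.

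The results concern discrete-time plants with exact state measurements. The bank has up to $(13kH)^{4k}$ members and the constants are large, so we make no claim of computational efficiency. We have not determined the base of the exponential, the best dependence on $q$, or whether Theorem 2(ii) is sharp.

## Appendix

We use two classical facts [19].

**(F1)** If $\psi$ is analytic near the closed unit disk, Hardy's inequality applied to $\psi'$ gives

$$\|\psi\|_1\le|\psi(0)|+\tfrac12\int_0^{2\pi}|\psi'(e^{\mathrm i\theta})|\,d\theta.$$

**(F2)** Let $P_\zeta$ denote the Poisson average over the unit circle at a point $\zeta$ of the disk. For every positive continuous function $m$ on the circle, there is a bounded analytic function $\Phi$ with $|\Phi|=m$ almost everywhere on the circle and $\ln|\Phi(\zeta)|=P_\zeta[\ln m]$.

We also need the following observation.

**Lemma 4.** *Let a running class $\mathcal W$, with a compensator of peak at most $\rho$, be selected on seeing $w_\tau$. Let the end $\tau'\le\infty$ of its use be recognized on seeing $w_{\tau'}$. If $w_{[0,t]}$ is consistent with $\mathcal W$ for all $t<\tau'$, then $w1_{[\tau,\tau')}$ splits causally into pieces of total cost at most $2\rho$.*

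*Proof.* If $\tau'=\infty$, then $w\in\mathcal W$ and one piece suffices. Otherwise, at time $\tau'$ choose $\hat w\in\mathcal W$ that extends $w_{[0,\tau'-1]}$. Use the pieces $\hat w1_{[\tau,\infty)}$ and $-\hat w1_{[\tau',\infty)}$. The first equals $w$ on $[\tau,\tau')$, so the splitting is causal. ∎

### A. Proof of Lemma 1

Replace each compensator $\pi$ by $w\mapsto(\pi(w)-\pi(-w))/2$. By linearity of (2) and symmetry of the class, its peak bound is preserved. Its first input is now zero.

Run a copy of (2) for each piece from its starting time, and add the inputs. The input of a copy is zero up to and including its starting time, and afterward depends only on earlier values of its piece. The sum at time $t$ is therefore a function of $w_{[0,t-1]}$. The copies add up to the true trajectory, and the triangle inequality gives the bound. ∎

### B. Proof of Lemma 2

Let $R=F_1/F_2$ and $n=4k$. Then $R$ is a positive constant times $n$ factors of the form $(1-\alpha z)^{\pm1}$ with $|\alpha|<1$. Each factor has argument in $(-\pi/2,\pi/2)$ on the closed disk. Hence the root $\sigma=R^{1/n}$ with $\sigma(0)>0$ is analytic near the closed disk, has real coefficients, and satisfies $\operatorname{Re}\sigma>0$ on it.

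Put $X=1/(1+\sigma)$ and $Y=\sigma/(1+\sigma)$. Then $X+Y=1$, $|X|,|Y|\le1$, and $R=(Y/X)^n$. Define

$$Q=\sum_{i=0}^{n-1}\binom{2n-1}{i}Y^iX^{2n-1-i}.$$

The remaining terms of $(X+Y)^{2n-1}$ sum to $1-Q$. Every term of $Q$ contains $X^n$, and every term of $1-Q$ contains $Y^n$. Consequently, each of

$$Q,\qquad QR,\qquad1-Q,\qquad(1-Q)/R\tag{12}$$

is a combination of monomials $X^aY^b$ with $a,b\ge0$ and $a+b=2n-1$. In each case the coefficients are positive and sum to $2^{2n-2}$.

To bound these monomials, note that on the unit circle

$$|dX|\le\frac{|d\sigma|}{1+|\sigma|^2}\le\big|d\arctan|\sigma|\big|+\tfrac12|d\arg\sigma|.$$

The function $|R|^2$ is a ratio of trigonometric polynomials of degree at most $2k$. Unless it is constant, it takes each value at most $4k$ times. The total variation of $\arctan|\sigma|$ is therefore at most $4k\cdot\pi/2$. The argument of each factor of $R$ has variation at most $2\pi$, so the same holds for $\arg\sigma$. Hence $X$ has variation at most $\pi(2k+1)$.

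Since $|d(X^aY^b)|\le(2n-1)|dX|$, fact (F1) gives

$$\|X^aY^b\|_1\le1+\pi(8k-1)(k+\tfrac12)\le34k^2.$$

Each filter in (12) thus has norm at most $34k^2\,2^{8k-2}=\Lambda_k/2$.

Now let $w^1=F_1c^1$ and $w^2=F_2c^2$ extend the given record, with $\|c^1\|_\infty,\|c^2\|_\infty\le1$. Set $\bar w=Qw^1+(1-Q)w^2$. Since $Q$ is causal, $\bar w$ extends the same record. Moreover,

$$F_1^{-1}\bar w=Qc^1+\frac{1-Q}{R}\,c^2,\qquad F_2^{-1}\bar w=QRc^1+(1-Q)c^2.$$

Both signals are bounded by $\Lambda_k$. ∎

### C. Proof of Lemma 3

Assume $w\ne0$. A lowest consistent level exists because the classes are bounded. It is nondecreasing in time and at most $\ell^*=\lceil\log_2s\rceil$. Hence there are finitely many transfers. On records consistent with no candidate, the compensator may be defined arbitrarily.

Let $\theta_j=\sum_im_{ij}$ be the total share received by $j$. Order the candidates used at one level by decreasing exit time. The $r$th candidate belongs to $S_t$ only when $|S_t|\ge r$, so its total share is at most $1/r$. Therefore

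$$\sum_{i,j}m_{ij}2^{\ell(j)}\le(1+\ln M)\sum_{\ell\le\ell^*}2^\ell\le4(1+\ln M)s.\tag{13}$$

*Running classes.* The signals (7) sum to $w$, because the shares of the members of $S_t$ sum to one. By Lemma 4, each signal costs at most $2m_{ij}2^{\ell(j)}$.

*Classes starting from rest.* Lemma 2 and convexity show that $w^{ij}$ and $\hat w^j$ belong to $\Lambda_k\mathcal C_j$. If $\tau_j=\infty$, we use instead that $w\in\mathcal C_j$ by closedness. Both signals agree with $w$ before $\tau_i$. Thus (8) vanishes before $\tau_i$ and belongs to $2m_{ij}\Lambda_k\mathcal C_j$. The inverse of the model is causal, so the driving signal also vanishes before $\tau_i$. Hence (8) is a piece that starts at $\tau_i$ and costs $2m_{ij}\Lambda_k2^{\ell(j)}$.

This splitting is causal: $\hat w^j_t=w_t$ for $t<\tau_j$, and all of $\hat w^j$ is known once $w_{\tau_j}$ has been seen. For every nondummy candidate $i$ that leaves, (6) gives $\sum_jm_{ij}w^{ij}=\theta_i\hat w^i$. It follows that

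$$\sum_{i,j}m_{ij}(\hat w^j-w^{ij})=\sum_j\theta_j\hat w^j-\sum_{i\ne0:\ \tau_i<\infty}\theta_i\hat w^i=\sum_{j:\ \tau_j=\infty}\theta_jw=w.$$

In both cases, Lemma 1 and (13) give the claim. ∎

### D. Proof of Theorem 1

First let $q=1$. Given $F$ as in (4), set its gain to $1$ and round the real and imaginary parts of all $\alpha_i,\beta_i$ toward zero, to multiples of $1/(6kH)$. This gives a model $F'\in\mathcal M_{k,H}$ from a bank of size $M\le(13kH)^{4k}$.

If $\alpha'$ is the rounded value of $\alpha$, then

$$\left\|\frac{1-\alpha z}{1-\alpha'z}\right\|_1\le1+H|\alpha-\alpha'|\le1+\frac1{4k},$$

and the reciprocal satisfies the same bound. Multiplying $2k$ such bounds yields

$$\mathcal W_0(F)\subseteq g\sqrt e\,\mathcal W_0(F')\subseteq e\,\mathcal W_0(F).\tag{14}$$

For each $F'$, choose a compensator with peak at most $\rho'=(3/e)\gamma(\mathcal W_0(F'))$. Apply Lemma 3 to the classes $\mathcal W_0(F'/\rho')$. By (14), it applies to $w$ with $s=g\sqrt e\,\rho'\le3\gamma(\mathcal W_0(F))$. Since $1+\ln M\le5k\ln(13kH)$, we obtain (9).

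For general $q$, use one such compensator for each column of $E$ and add their inputs. The optimal peak for one channel is at most that for the product class, since the other channels may be zero. This gives the factor $q$. ∎

### E. Proof of Theorem 2

Part (i) follows from Lemma 3 with compensators that are within a factor $9/8$ of optimal. Part (ii) follows as in Appendix D with $\Lambda=1$, because (14) also holds for $\mathcal W_\infty$.

For (iii), it again suffices to treat $q=1$. Write $\gamma(b,l)=\gamma(\mathcal W(b,l))$. Let $b_t$ and $l_t$ be the largest amplitude and increment in $w_{[0,t]}$, with $l_0=0$. Starting at the first nonzero sample, divide time into epochs. An epoch that starts at $\tau$ has parameters $\bar b=b_\tau$, $\bar l=l_\tau$ and $\bar\gamma=\gamma(\bar b,\bar l)>0$. The next epoch starts as soon as $\gamma(b_t,l_t)\ge2\bar\gamma$.

The set $\{\beta:\gamma(\beta,\bar l)<2\bar\gamma\}$ has a finite supremum $b^*$. Choose a member $b'\ge b^*/2$. Likewise, let $l^*$ be the supremum of $\{\lambda\le2b^*:\gamma(\bar b,\lambda)<2\bar\gamma\}$, and choose a member $l'\ge l^*/2$. During the epoch, monotonicity and $l_t\le2b_t$ give $b_t\le2b'$ and $l_t\le2l'$. By homogeneity, $b_t\ge2\bar b$ and $l_t\ge2\bar l$ cannot both hold.

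The record is therefore consistent with $\mathcal W(2\bar b,2l')$ while $b_t<2\bar b$, and with $\mathcal W(2b',2\bar l)$ for the rest of the epoch. Both classes have optimal peak less than $4\bar\gamma$. By Lemma 4, the epoch costs at most $16\bar\gamma$. The values $\bar\gamma$ at least double between epochs and never exceed $\gamma(b,l)$. The total cost is thus at most $32\gamma(b,l)$. ∎

### F. Proofs of Corollaries 1 and 2

Both deviations vanish at time $0$. Up to time $t+1$ they depend only on $w_{[0,t]}$. If this record is consistent with $\mathcal W$, then $J_{t+1}\le\kappa\gamma(\mathcal W)\le1$. Corollary 1 follows from (5) by induction.

The same observation, applied to a multiple of $F$, gives $J_{t+1}\le\kappa_{k,H}\gamma(a+\eta J_t)$. This proves Corollary 2(i).

For (ii), choose $\gamma'<\gamma$ with $\eta\gamma'>1$. Fix a history up to time $t$ and put $a_t=a+\eta J_t$. Both continuations $\pm c'$ are admissible whenever $\|c'\|_\infty\le a_t$. Half the difference of the two resulting trajectories is the response, from rest, of some compensator to $Fc'$. By (3), some continuation therefore reaches a peak of at least $\gamma'a_t$ in finite time. The admissible amplitude is then at least $\eta\gamma'a_t$. Repeating this step makes the peak infinite. ∎

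### G. Proof of Theorem 3

Let $r=\lfloor k/2\rfloor$, and let $\epsilon>0$ be a sufficiently small absolute constant. All $O(\cdot)$ terms have absolute constants. Put $H_0=\epsilon^{-3}$, and let $N$ be the largest integer with $\epsilon^{2N+1}\ge1/H$. Then $N\ge1$, and $N$ is at least a constant multiple of $\ln H$.

**Step 1: A tree of frequencies.** Take a 4-ary tree with internal nodes at depths $d=1,\dots,N$, and put $\delta_d=\epsilon^{2d}$. The root has frequency $\pi/2$. A node $a$ at depth $d$ has children $(\pm,i)$, with $i\in\{0,1\}$, whose frequencies are

$$\omega_a+(\pm1+i\epsilon)\delta_d.$$

The leaves below $a$ form two *groups*, according to the sign of the child through which they descend. All descendants of $a$ have frequencies within $2\delta_d$ of $\omega_a$. The leaves of group $\pm$ have frequencies within $2\epsilon\delta_d$ of $\omega_a\pm\delta_d$.

Give each leaf $\lambda$ the model $F_\lambda=f_\lambda^r$, where $f_\lambda$ is (10) at frequency $\omega_\lambda$. Define

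$$\zeta_a=(1-\delta_d)e^{\mathrm i\omega_a},\qquad\mu_a=\max_{\lambda\text{ below }a}|f_\lambda(\zeta_a)|.$$

For $\lambda$ below $a$, the two denominator factors at $\zeta_a$ have moduli $\sqrt2\delta_d(1+O(\epsilon))$ and $2+O(\epsilon)$, because $1-\rho\le\epsilon\delta_d$. Hence

$$|f_\lambda(\zeta_a)|=\frac{1+O(\epsilon)}{2\sqrt2\,\delta_d}.\tag{15}$$

If $\lambda$ is not below $a$, let $d'<d$ be the depth of their last common ancestor. Then $|\omega_\lambda-\omega_a|\ge\epsilon\delta_{d'}/2$, and so

$$\frac{|f_\lambda(\zeta_a)|}{\mu_a}=O\!\left(\frac{\delta_d}{\epsilon\delta_{d'}}\right)\le2^{-(d-d')}.\tag{16}$$

**Step 2: The envelope of the two groups.** Fix $a$, and write $\delta=\delta_d$, $\zeta=\zeta_a$ and $P=P_\zeta$. On the circle, let $m_\pm$ be the minimum of $|f_\lambda|$ over group $\pm$, and let $m=\max(m_+,m_-)$. We claim that

$$P[\ln m]\ge\ln\mu_a+\tfrac1{25}.\tag{17}$$

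Let $f_\pm$ be (10) with $\rho=1$ and frequency $\omega_a\pm\delta$. These functions also satisfy (15), and $P[\ln|f_\pm|]=\ln|f_\pm(\zeta)|$. Let $\xi$ range over their four poles. For $\lambda$ in group $\pm$, each denominator factor of $f_\lambda$ differs on the circle by at most $3\epsilon\delta$ from that of $f_\pm$. Using $\ln(1+x)\le\sqrt x$, we get

$$\ln m_\pm(z)\ge\ln|f_\pm(z)|-\sum_\xi\sqrt{3\epsilon\delta/|z-\xi|}.$$

The Poisson kernel has mass one and is at most $2/\delta$. Splitting the integral at $|z-\xi|=\delta$ shows that the last sum has average $O(\sqrt\epsilon)$. The identity $\max(x,y)=(x+y)/2+|x-y|/2$ now gives

$$P[\ln m]\ge\ln\mu_a+\tfrac12P\big[\,\big|\ln|f_+/f_-|\big|\,\big]-O(\sqrt\epsilon).$$

On the arc $|\theta-\omega_a-\delta|\le\delta/2$, we have $|f_+/f_-|\ge2$. As $\delta\to0$, the Poisson measure of this arc tends to $(\arctan\frac32-\arctan\frac12)/\pi>1/7$. Since $(\ln2)/14>1/25$, the claim (17) holds for small $\epsilon$.

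**Step 3: Two bursts with the same past.** By (F2), choose $\Phi$ with boundary modulus $m^r$. By (17), $|\Phi(\zeta)|\ge e^{r/25}\mu_a^r$. The function $\Psi(z)=(1-|\zeta|^2)/(1-\bar\zeta z)^2$ has mean modulus $1$ on the circle, and $\Psi(\zeta)\ge1/(2\delta)$. Put

$$\phi^+=\Phi\Psi\,1_{\{m_+\ge m_-\}},\qquad\phi^-=-\Phi\Psi\,1_{\{m_+<m_-\}}.$$

Their difference $\Phi\Psi$ is analytic, so their Fourier coefficients agree at negative indices. For $\lambda$ in group $\pm$, we have $|\phi^\pm/F_\lambda|\le|\Psi|$. All Fourier coefficients of $\phi^\pm/F_\lambda$ are thus bounded by $1$.

Replace $\phi^\pm$ by Fejér means of a common high order. These converge in $L^1$, so we may assume that the coefficient bound is at most $2$, and that the difference at $\zeta$ keeps at least half its modulus. Next, take either the real parts or the imaginary parts of both coefficient sequences. One of these choices again keeps at least half. Finally, divide by $2$.

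We obtain real, finitely supported sequences $b^\pm_a$ on $\mathbb Z$ that agree for $t<0$ and satisfy

$$\|F_\lambda^{-1}b_a^\pm\|_\infty\le1\quad(\lambda\text{ in group }\pm),\qquad
\Big|\sum_{t\ge0}\zeta_a^t(b^+_{a,t}-b^-_{a,t})\Big|\ge\frac{e^{r/25}\mu_a^r}{16\delta_d}.\tag{18}$$

Choose $T$ so that all bursts are supported in $[-T,T)$. Define $h_{a,t}=\delta_d\mu_a^{-r}\operatorname{Re}(\chi_a\zeta_a^t)$, where the unimodular constant $\chi_a$ is chosen so that

$$\sum_{t=0}^{T-1}h_{a,t}(b^+_{a,t}-b^-_{a,t})\ge2G,\qquad G=e^{r/25}/32.\tag{19}$$

Every $w\in\mathcal W_0(F_\lambda)$ satisfies $|\sum_{t\ge0}\zeta_a^tw_t|\le|F_\lambda(\zeta_a)|/\delta_d$. There are finitely many pairs $(a,\lambda)$, and the signals are uniformly bounded. After increasing $T$, we therefore have

$$\Big|\sum_{t=0}^{T-1}h_{a,t}w_t\Big|\le2\left(\frac{|f_\lambda(\zeta_a)|}{\mu_a}\right)^r\qquad\text{for all }a,\ \lambda,\ w\in\mathcal W_0(F_\lambda).\tag{20}$$

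**Step 4: The plant.** Each internal node $a$ has three scalar inputs $p_a,v_{a,0},v_{a,1}$. All signals are zero at negative times. Put $S=2T+k$ and define

$$\Delta_a(t)=\sum_{s=0}^{T-1}h_{a,s}w_{t-T+s}-p_a(t-T),\qquad y_a(t)=N\big(\Delta_a(t)-v_{a,0}(t)-v_{a,1}(t)\big).$$

Suppose that the path to a leaf $\lambda$ visits node $a_d$ at depth $d$ and leaves it through a child with index $i_d$. For each $\varsigma\in\{\pm1\}^N$, define

$$y_{\lambda,\varsigma}(t)=\sum_{d=1}^N\varsigma_d\,v_{a_d,i_d}\big(t-(N-d)S\big).$$

The state consists of shift registers that hold the last $NS$ values of $w$ and of each input, together with one register for each signal $y$. Then $A$ is nilpotent. The uncertainty enters only its own register, so $E^\top B=0$. The box $\mathcal Z$ has half-width $1$ in the $y$ registers. Its other half-widths are fixed in Step 5.

**Step 5: A controller that knows $\lambda$.** At time $t$, predict $w_t,w_{t+1},\dots$ by setting $c_s=0$ for $s\ge t$. Let $p_a(t)$ be the predicted value of $\sum_{s<T}h_{a,s}w_{t+s}$. The prediction error, read from time $t$, belongs to $\mathcal W_0(F_\lambda)$. Hence $|\Delta_a|$ is bounded by the right side of (20).

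The value $\Delta_a(t)$ is known at time $t$. If the path to $\lambda$ leaves $a$ with index $i$, set $v_{a,i}=0$ and $v_{a,1-i}=\Delta_a$. At all other nodes, set $v_{a,0}=\Delta_a$ and $v_{a,1}=0$. Then every $y_a$ is zero.

Consider $y_{\lambda',\varsigma}$ for any leaf $\lambda'$. Its terms vanish until the path to $\lambda'$ separates from the path to $\lambda$. The term at the separating node is at most $2$ in modulus. By (16) and (20), the later terms are at most $1,\frac12,\frac14,\dots$. Thus $|y_{\lambda',\varsigma}|\le4$.

All other states and inputs are uniformly bounded under these finitely many controllers. Taking their half-widths large enough gives

$$\gamma(\mathcal W_0(F_\lambda))\le4\qquad\text{for every leaf }\lambda.\tag{21}$$

**Step 6: An arbitrary compensator.** We construct $w$ and a path from the root together. Let $t_d=T+(d-1)S$. At the current node $a$ of depth $d$, proceed as follows.

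1. On $[t_d-T,t_d)$, apply the common past of the bursts $b_a^\pm$. This determines $p_a(t_d)$.
2. By (19), one of the two continuations on $[t_d,t_d+T)$ gives $|\Delta_a(t_d+T)|\ge G$. Apply it, and record its sign.
3. Choose the index $i$ that maximizes $|v_{a,i}(t_d+T)|$. Move to the child with the recorded sign and this index.

Set $w=0$ at all other times, and let $\lambda$ be the leaf reached. The filter $F_\lambda^{-1}$ is a polynomial of degree at most $k$, and consecutive bursts are separated by at least $k$ zeros. Their images under $F_\lambda^{-1}$ therefore have disjoint supports. By (18), $w\in\mathcal W_0(F_\lambda)$.

Suppose that $J(\pi,w)<GN/4$. The bound on $y_a$ then gives $|v_{a,0}+v_{a,1}|>3G/4$ at each stage, so the selected input exceeds $3G/8$ in modulus. For a suitable $\varsigma$, it follows that $y_{\lambda,\varsigma}(t_N+T)>3GN/8$, which is a contradiction. Hence, by (21),

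$$J(\pi,w)\ge\frac{GN}{4}\ge\frac{e^{r/25}N}{512}\,\gamma(\mathcal W_0(F_\lambda)).$$

Since $r\ge(k-1)/2$ and $N$ is at least a constant multiple of $\ln H$, this proves (11). ∎
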